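# A shift proof of the Tong–Grussler–Chong sign-symmetry theorem for discrete-time relay feedback systems with dead zone

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper considers a stable discrete-time linear system in negative feedback with a relay with dead zone. It concerns unimodal self-oscillations whose relay output changes sign at most twice per period, whichever signs are assigned to its zeros. For impulse responses that are positive and strictly decreasing on a connected support, Tong, Grussler and Chong used total positivity to show that such a relay output has equally many positive and negative samples. We prove their theorem, in its full open-loop form, by adding the relay output to one of its time shifts and counting. The proof needs only a nonnegative summable impulse response. Under their monotonicity assumption, summation by parts then recovers their invariance, absence and existence results and their period bounds.

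***Keywords—*** Relay feedback, dead zone, self-oscillation, sign-symmetry, nonnegative impulse response

## 1 Introduction

Relay feedback is a classical way of generating oscillations, and its analysis often starts from a symmetric waveform [4]. A symmetric loop can, however, have asymmetric periodic solutions [5, 6]. It is therefore useful to know which properties of the linear system force symmetry.

In discrete time, this question was addressed by Tong, Grussler and Chong, first for the ideal relay [2] and then for the relay with dead zone [1]. Their main theorem [1, Theorem 2] assumes a strictly decreasing impulse response and a unimodal input whose relay output changes sign at most twice per period, with zeros counted in the worst case. If one pass around the loop preserves the numbers of positive and of negative relay samples, then these two numbers agree. This property is called *sign-symmetry*, and it underlies the absence theorem and the period bounds of [1]. A later paper by the same authors [3] gives sector conditions and amplitude bounds, but does not revisit sign-symmetry.

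The only proof we know of is that of [1, 2]. It starts from a total positivity criterion for convolutions that preserve periodic unimodality (see [7, 8] for this theory) and checks the criterion on the possible relay patterns. This gives an invariance theorem, which shows that the output samples above the dead zone are consecutive. Two of these samples are then added, and a calculation with a circulant matrix gives a contradiction.

The purpose of this work is to remove that machinery. The idea of adding two output samples comes from [1, 2]. Our observation is that, for a suitable offset, the sum has a fixed sign at *every* time, so the samples need not be located. If the relay output $r$ has $n$ negative samples per period and more than $n$ positive ones, then

$$r(t)+r(t+n+1)\ge 0\quad\text{for all } t.$$

A nonnegative impulse response preserves this inequality, and negative feedback reverses it. Each output sample above the dead zone is thus followed, $n+1$ steps later, by one below it. The positive samples cannot remain in the majority, and the theorem follows. This argument uses no total positivity, no invariance theorem and no monotonicity of the impulse response.

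We also give short proofs of the other theorems and corollaries of [1], under the monotonicity assumption made there. The absence result and the general period bounds test the output at essentially the same instants as in [1], and Abel's summation by parts handles all relay patterns at once. For a delay $P_d\ge1$ followed by a convex decreasing impulse response, the upper bound $4P_d+2$ on the period improves to $4P_d$.

Sections 2 and 3 fix the notation and the problem. Section 4 introduces cyclic variation and our two tools, Section 5 states the results, and Section 6 concludes. Proofs are collected in the Appendix, where Parts A–C form the entire proof of the sign-symmetry theorem.

## 2 Preliminaries

### 2.1 Notations

For integers $k\le l$, let $(k:l):=\{k,\dots,l\}$. The absolutely summable real sequences on $\mathbb Z$ form $\ell_1$, and the $P$-periodic ones form $\ell_\infty(P)$. We put $\Delta x(t):=x(t+1)-x(t)$. The symbols $\mathbf 1_m$ and $\mathbf 0_m$ stand for strings of $m$ ones and $m$ zeros.

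For $x\in\ell_\infty(P)$, the numbers of positive, negative and zero samples in one period are $P_p(x)$, $P_n(x)$ and $P_z(x)$. We call $x$ *sign-symmetric* if $P_p(x)=P_n(x)$.

The relay with dead zone $[-\chi_0,\chi_0]$, where $\chi_0\ge0$, acts on each sample by

$$\operatorname{rel}_{\chi_0}(x):=\begin{cases}1,&x>\chi_0,\\ 0,&|x|\le\chi_0,\\ -1,&x<-\chi_0.\end{cases}$$

### 2.2 Linear Time-Invariant Systems

A causal system with impulse response $g\in\ell_1$ has transfer function $G(z)=\sum_{k\ge0}g(k)z^{-k}$. It maps a bounded input $x$ to

$$\mathcal C_g(x)(t):=\sum_{k\ge0}g(k)\,x(t-k).$$

This operator commutes with time shifts and therefore preserves $P$-periodicity.

## 3 Problem Statement

For $u\in\ell_\infty(P)$, the *relay output* and the *loop gain* are

$$r:=\operatorname{rel}_{\chi_0}(u),\qquad o:=-\mathcal C_g(r). \tag{1}$$

One period of $o$ is the vector written $-H_{\overline g^P}\operatorname{rel}_{\chi_0}(u^P)$ in [1]. A *self-oscillation* is a nonconstant periodic solution of

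$$u=-\mathcal C_g(\operatorname{rel}_{\chi_0}(u)). \tag{2}$$

We ask when its relay output is sign-symmetric and which periods can occur. The standing hypothesis of [1] is the following.

**Assumption 1.** The support of $g\in\ell_1$ is a nonempty interval of nonnegative integers, on which $g$ is positive and strictly decreasing.

In [1] the support is taken to be infinite, and positivity is noted as a consequence. We allow finite support as well. Under Assumption 1, let $P_d$ be the first point of the support, and define

$$g_0(t):=g(t+P_d),\qquad y:=\mathcal C_{g_0}(r),\qquad\text{so that}\quad o(t)=-y(t-P_d). \tag{3}$$

## 4 Self-oscillations via variation

**Definition 1 (Cyclic variation).** Arrange one period of $x\in\ell_\infty(P)$ on a circle. Then $S_c^-(x)$ is the number of sign changes around the circle after the zeros are deleted, with $S_c^-(0):=-1$. Further, $S_c^+(x)$ is the largest number of sign changes obtainable by replacing each zero with $1$ or $-1$.

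In [1] the circle is closed by repeating the first entry at the end, and we understand both copies of a zero to receive the same sign. Filling them independently could only increase $S_c^+$, so our hypotheses cover that reading too. The signals studied in [1] are the following.

**Assumption 2.** The sequence $u\in\ell_\infty(P)$ is unimodal, meaning $S_c^-(\Delta u)=2$, and its relay output satisfies $S_c^+(r)=2$.

Our first tool is all that sign-symmetry requires.

**Lemma 1.** *Let $r\in\ell_\infty(P)$ take values in $\{-1,0,1\}$, with $S_c^+(r)\le2$ and $P_p(r)>n:=P_n(r)$. Then*

$$r(t)+r(t+n+1)\ge0\qquad\text{for all }t\in\mathbb Z.$$

The second tool, used only for the remaining results, is Abel's classical summation formula.

**Lemma 2.** *Let $h(0)\ge h(1)\ge\dots\ge0$ be summable and let $x$ be bounded. Then*

$$\sum_{j\ge0}h(j)x(j)=\sum_{k\ge0}\bigl(h(k)-h(k+1)\bigr)\sum_{j=0}^kx(j).$$

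Under Assumption 1, the weights $w(k):=g_0(k)-g_0(k+1)$, $k\ge0$, are nonnegative, and they are positive on the support of $g_0$. Lemma 2 gives

$$y(t)=\sum_{k\ge0}w(k)\bigl(r(t)+r(t-1)+\dots+r(t-k)\bigr), \tag{4}$$

$$y(t)-y(t-1)=\sum_{k\ge0}w(k)\bigl(r(t)-r(t-k-1)\bigr). \tag{5}$$

If $r(t)=\pm1$, each term in (5) is zero or has the sign of $r(t)$. Hence

$$r(t)\bigl(y(t)-y(t-1)\bigr)\ge0\qquad\text{for all }t. \tag{6}$$

## 5 Main Results

We first state the sign-symmetry theorem and then turn to its consequences for systems without and with delay. Throughout, $\chi_0\ge0$ is arbitrary.

### 5.1 Necessary conditions for self-oscillations

**Theorem 1.** *Let $g\in\ell_1$ be nonnegative, let $u\in\ell_\infty(P)$, and let $r$ and $o$ be given by (1). Suppose that $S_c^+(r)\le2$ and*

$$P_p(r)=P_p(\operatorname{rel}_{\chi_0}(o)),\qquad P_n(r)=P_n(\operatorname{rel}_{\chi_0}(o)). \tag{7}$$

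*Then $P_p(r)=P_n(r)$. If moreover $P_z(r)=0$, then*

$$P=2P_p(r)=2P_p(\operatorname{rel}_{\chi_0}(o))=2P_p(u)=2P_p(o).$$

Assumptions 1 and 2 imply $g\ge0$ and $S_c^+(r)\le2$, so Theorem 1 contains [1, Theorem 2]. For a solution of (2) we have $o=u$, and (7) holds automatically. Thus, when $g\ge0$, every self-oscillation with $S_c^+(r)\le2$ has a sign-symmetric relay output.

The next example shows two limits of this statement. Sequences are listed at $t=1,2,3$.

**Example 1.** Nonnegativity of $g$ cannot be weakened to $G(1)>0$. For $G(z)=z^{-1}+z^{-2}-z^{-3}$ and $\chi_0=0$, the $3$-periodic sequence $u=(1,1,-3)$ solves (2), with $r=(1,1,-1)$.

Nor can the conclusion be strengthened to half-wave symmetry, $u(t+P/2)=-u(t)$. For $G(z)=4z^{-1}+3z^{-2}+z^{-3}$ and $\chi_0=1$, the sequence $u=(3,-1,-2)$ solves (2), with $r=(1,0,-1)$, and its period is odd.

The invariance result [1, Theorem 1] is no longer needed for Theorem 1. It also has a direct proof, based on (6).

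**Proposition 1.** *Let $g$ satisfy Assumption 1, and let $u\in\ell_\infty(P)$ have $S_c^+(r)\le2$. Then $S_c^-(\Delta o)\le2$ and $S_c^-(o)\le2$. If $r$ is sign-symmetric, then also $S_c^+(o)\le2$.*

### 5.2 Absence of self-oscillations

Combining Theorem 1 with (4) recovers [1, Theorem 3].

**Theorem 2.** *If $g$ satisfies Assumption 1 and $g(0)>0$, then no solution of (2) satisfies Assumption 2.*

### 5.3 Self-oscillations under time-delays

Let $s_m$ be the $2m$-periodic square wave equal to $1$ on $(0:m-1)$ and to $-1$ on $(m:2m-1)$. Put

$$P_s:=\min\Bigl\{t\ge1:\ \sum_{k=0}^{t-1}g_0(k)>\sum_{k\ge t}g_0(k)\Bigr\}.$$

The next two statements recover [1, Theorem 4 and Corollary 1].

**Theorem 3.** *Let $g$ satisfy Assumption 1 with $P_d\ge1$. If a self-oscillation $u\in\ell_\infty(P)$ satisfies Assumption 2 and $P\ge P_d$, then*

$$2P_d\le P\le2(P_d+P_s).$$

*A self-oscillation with relay output $s_{P_d}$ exists if and only if $\mathcal C_{g_0}(s_{P_d})(0)>\chi_0$.*

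**Corollary 1.** *Let $g$ satisfy Assumption 1 with $P_d\ge1$. If $s_{P_d}$ is the relay output of a self-oscillation, then so is $s_m$ for every positive integer $m$ such that $P_d/m$ is an odd integer.*

For convex $g_0$, a second summation by parts sharpens the bound $4P_d+2$ of [1, Corollary 2].

**Corollary 2.** *Let $g$ satisfy Assumption 1 with $P_d\ge1$, and let $g_0$ be convex on $\mathbb Z_{\ge0}$. If a self-oscillation $u\in\ell_\infty(P)$ satisfies Assumption 2 and $P\ge P_d$, then $2P_d\le P\le4P_d$.*

## 6 Conclusion

For relay outputs with $S_c^+(r)\le2$, the sign-symmetry theorem follows from one shift inequality and the nonnegativity of the impulse response. Monotonicity is used only for the further results on shape, existence and period. Relay outputs with more sign changes, or with longer stays in the dead zone, are not covered here.

## Appendix

### A Auxiliary Results

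Suppose that $r\in\ell_\infty(P)$ takes values in $\{-1,0,1\}$, with $S_c^+(r)\le2$, $p:=P_p(r)\ge1$ and $n:=P_n(r)\ge1$. As noted in [1], after a time shift we have

$$\bigl(r(1),\dots,r(P)\bigr)=(\mathbf 1_p,\ \mathbf 0_a,\ -\mathbf 1_n,\ \mathbf 0_b),\qquad a,b\in\{0,1\}. \tag{8}$$

Indeed, the nonzero samples change sign exactly twice around the circle, so they form one positive and one negative block. A zero inside a block, or two adjacent zeros between the blocks, could be filled so as to create two more sign changes.

### B Proof of Lemma 1

It suffices to show that $r(t)=-1$ implies $r(t\pm(n+1))=1$. This is vacuous if $n=0$. Otherwise (8) applies, and we may place a negative block at $(1:n)$. The positive blocks on either side have length at least $n+1$ and are separated from it by at most one zero. They therefore contain $(n+2:2n+1)$ and $(-n:-1)$, which are the translates of $(1:n)$ by $\pm(n+1)$. ∎

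### C Proof of Theorem 1

Suppose that $P_p(r)>n:=P_n(r)$. By Lemma 1 and $g\ge0$,

$$o(t)+o(t+n+1)=-\sum_{k\ge0}g(k)\bigl(r(t-k)+r(t-k+n+1)\bigr)\le0.$$

Hence $o(t)>\chi_0$ implies $o(t+n+1)<-\chi_0$. Translation is injective modulo $P$, so

$$P_p(\operatorname{rel}_{\chi_0}(o))\le P_n(\operatorname{rel}_{\chi_0}(o)),$$

which contradicts (7). Replacing $u$ by $-u$ excludes $P_p(r)<P_n(r)$ in the same way.

If $P_z(r)=0$, then $P=2P_p(r)$, and by (7) the sequence $\operatorname{rel}_{\chi_0}(o)$ has no zeros either. The relay then preserves the sign of every sample of $u$ and of $o$, which gives the remaining equalities. ∎

### D Proof of Lemma 2

Substitute $h(j)=\sum_{k\ge j}(h(k)-h(k+1))$ and exchange the sums. This is permitted because the absolute values of the terms add up to at most $\sup|x|\sum_jh(j)$. ∎

### E Proof of Proposition 1

By (3), it suffices to prove the claims for $y$. Put $e(t):=y(t)-y(t-1)$. By (6), the zeros of $r$ can be filled so that the resulting sequence has the sign of $e$ wherever $e\ne0$. Deleting samples never increases the number of sign changes, so $S_c^-(e)\le S_c^+(r)\le2$. Over one period, $y$ therefore rises weakly from its minimum to its maximum and falls weakly back. In particular, $S_c^-(y)\le2$.

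Now let $r$ be sign-symmetric. If $r=0$, then $y=r$ and we are done. Otherwise (8) holds with $n=p$. Then $y$ has mean zero, and $e(1)\ge w(0)>0$ by (5), so $\min y<0<\max y$. We claim that $y(t-1)=y(t)$ can occur only at an extreme value of $y$.

- If $r(t)=\pm1$, then (5) forces $r(t-1-k)=r(t)$ for all $k$ in the support of $g_0$. Hence $|y(t-1)|=\sum_kg_0(k)$, which is an upper bound for $|y|$.
- If $r(t)=0$, then $\{t-1,t\}$ equals $\{p,p+a\}$ or $\{-b,0\}$ modulo $P$. By (6), $y$ is nondecreasing on $(0:p)$ and nonincreasing on $(p+a:P-b)$, and these intervals cover a period. Its maximum is thus attained in the first pair and its minimum in the second.

Consequently, each zero of $y$ lies between two nonzero samples of opposite signs. Filling it creates no further sign change, so $S_c^+(y)=S_c^-(y)\le2$. ∎

### F Proof of Theorem 2

Let $u$ solve (2) and satisfy Assumption 2, and for now allow any $P_d\ge0$. Since $u$ is nonconstant, $r\ne0$. By Theorem 1, we may assume (8) with $n=p\ge1$.

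Read $r$ backwards from $t=p$ or from $t=p+a$. In each period, all $p$ positive samples are met before the $p$ negative ones, so every partial sum in (4) is nonnegative. Hence $y(p)\ge0$ and $y(p+a)\ge0$, and (3) gives

$$u(p+P_d)\le0,\qquad u(p+a+P_d)\le0. \tag{9}$$

If $g(0)>0$, then $P_d=0$, and the first inequality contradicts $r(p)=1$. ∎

### G Proof of Theorem 3

As in Appendix F, we have (8) with $n=p\ge1$, as well as (9). In particular, $P=2p+a+b$.

*Lower bound.* The sequence $u$ is positive on $(P+1:P+p)$. Since $p+P_d\le P+p$, the first inequality in (9) forces $p+P_d\le P$. Then $p+a+P_d\le P+1$, and the second inequality excludes equality. Thus $P_d\le p+b$. The solution $-u$ has $a$ and $b$ interchanged, so also $P_d\le p+a$. Adding these gives $2P_d\le P$.

*Upper bound.* Whenever $P_s\le t\le p$, the latest $P_s$ relay samples equal $1$, so

$$y(t)\ge\sum_{k=0}^{P_s-1}g_0(k)-\sum_{k\ge P_s}g_0(k)>0.$$

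But $y(p-P_d)=-u(p)<0$. Hence $p-P_d\le P_s-1$, and $P\le2p+2\le2(P_d+P_s)$.

*Existence.* Let $P_d/m$ be an odd integer and put $y_m:=\mathcal C_{g_0}(s_m)$. Since $y_m(t-P_d)=-y_m(t)$, the loop gain produced by $s_m$ is $y_m$ itself. Thus $s_m$ is the relay output of a self-oscillation exactly when $\operatorname{rel}_{\chi_0}(y_m)=s_m$. Because $y_m(t+m)=-y_m(t)$, this means that $y_m>\chi_0$ on $(0:m-1)$. By (6), $y_m$ is nondecreasing there, so the condition is

$$y_m(0)>\chi_0. \tag{10}$$

Taking $m=P_d$ completes the proof. ∎

### H Proof of Corollary 1

For $k\ge0$ we have $s_m(0)+s_m(-1)+\dots+s_m(-k)=1-\operatorname{dist}(k,2m\mathbb Z)$. By (4),

$$y_m(0)=\sum_{k\ge0}w(k)\bigl(1-\operatorname{dist}(k,2m\mathbb Z)\bigr).$$

Since $2P_d\mathbb Z\subseteq2m\mathbb Z$, it follows that $y_m(0)\ge y_{P_d}(0)>\chi_0$. This is condition (10). ∎

### I Proof of Corollary 2

The lower bound is part of Theorem 3. For the upper bound, use (8) with $n=p$. Replacing $u$ by $-u$ if necessary, assume $a\le b$, so that $P\ge2(p+a)$. Let $R$ be the $P$-periodic sequence with $R(0)=0$ and $R(t)-R(t-1)=r(t)$. Its sum over one period is

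$$\frac{p(p+1)}2+ap+\frac{p(p-1)}2=p(p+a).$$

Fix an integer $t$ with $p/2\le t\le p$. The partial sums in (4) are $\sigma(k):=t-R(t-k-1)$, and they are $P$-periodic in $k$. For $k\in(0:P-1)$ they rise from $1$ to $t$, fall to $t-p$ and rise to $0$. They are therefore first nonnegative and then nonpositive, and their total is $Pt-p(p+a)\ge0$. It follows that $\sigma(0)+\dots+\sigma(k)\ge0$ for every $k\ge0$.

Convexity of $g_0$ means that $w$ is nonincreasing. Lemma 2 with $h=w$ and $x=\sigma$ now gives $y(t)\ge0$. Since $y(p-P_d)=-u(p)<0$, we must have $p-P_d<p/2$. Hence $p\le2P_d-1$, and $P\le2p+2\le4P_d$. ∎
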